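\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{The Boundary Bias of Predictive Process Knots\\ Is Shared by Every Efficient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knots chosen by pivoted Cholesky factorization for a square-exponential Gaussian process crowd toward the boundary of the domain. Tokdar (2011) attributed this to greediness and suggested that a better algorithm could remove it. We ask where the best possible algorithm would put its knots. We work on a convex domain of any dimension, and let the inverse squared range $\beta$ and the log precision $\log(1/\kappa^2)$ grow in proportion. Pivoting then uses $1 + O(\beta^{-1/6})$ times the fewest knots that meet the tolerance $\kappa$, and both counts are given by the volume of a free boundary region in complex space. All knot sets that meet the tolerance with nearly this few points, however they are chosen, have the same limiting distribution, whose density is unbounded near the boundary. Removing the bias therefore costs knots. On an interval we find the count and the distribution in closed form. The distribution moves from the uniform law to the arcsine law as the tolerance tightens. On a long interval, equally spaced knots must outnumber the pivoted ones by a factor of at least $\sqrt 3 - o(1)$.
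\end{abstract}

\section{Introduction}

A predictive process replaces a Gaussian process by its conditional expectation given its values at $m$ knots (Tokdar, 2007; Banerjee et al., 2008). The cost of a likelihood evaluation is quadratic in $m$, so one wants as few knots as the required accuracy permits. Tokdar (2011) selects them by a pivoted Cholesky factorization, which repeatedly adds the location of largest residual variance and stops when that variance falls below a tolerance $\kappa^2$.

In experiments with the square-exponential covariance, that paper finds more knots near the boundary than in the interior. It explains this as a side effect of the greedy search, one that wastes a few knots and that a better algorithm could correct. It also leaves open how $m$ depends on $\kappa$. These remarks raise a question in which no algorithm appears: what do the smallest knot sets that meet the tolerance look like?

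The pivoting rule is known in approximation theory as the $P$-greedy algorithm (De Marchi et al., 2005), and De Marchi (2003) noted numerically that its points resemble Leja points. For covariances of Sobolev type it is rate optimal and its points are quasi-uniform (Santin and Haasdonk, 2017; Wenzel et al., 2021). For the square-exponential covariance these papers give exponential upper bounds with unspecified constants. Karvonen (2022) determines the minimal error on an interval up to a subexponential factor when the range is fixed. It is also known that clustering near the boundary can help. Rieger and Zwicknagl (2014) show that it improves the available upper bounds. Platte and Driscoll (2005), in a scaling like ours, use potential theory to find nodes that avoid a Runge phenomenon for Gaussians with equally spaced centers. To our knowledge, no earlier result gives the minimal number of knots jointly in the range and the tolerance, or shows that a small knot set must cluster.

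We first show (Section \ref{number}) that pivoting attains the minimal number of knots to leading order, and we identify that number. Our main result (Section \ref{location}) is that meeting the tolerance with nearly this few knots determines their distribution, and that this distribution is biased toward the boundary. Section \ref{interval} solves the case of an interval explicitly.

Several tools are borrowed. Bounding the number of sampling points by an eigenvalue count goes back to Landau (1967), and products of greedy errors are compared through determinants by DeVore et al.\ (2013). Our eigenvalue count follows the envelope method of Berman (2009). It is a quantitative counterpart, for a real subset of $\C^p$, of the description of exponentially small Toeplitz eigenvalues by Finski (2025). Equidistribution theorems such as that of Berman et al.\ (2011) require a nearly maximal determinant, which a knot set that meets the tolerance need not have. Our contribution is an argument that uses only accuracy and cardinality, together with the sharp count and the explicit solution.

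\section{Number of knots}
\label{number}

\subsection{Definition}

Let $T \subset \R^p$ be compact and convex with nonempty interior, and let $\omega$ be a zero mean Gaussian process with covariance
\[
\psi(s,t) = \exp(-\beta |s - t|^2).
\]
A finite set of knots $X \subset T$ leaves the residual $\xi_X(t) = \omega(t) - \ex\{\omega(t) \mid \omega(s), s \in X\}$. Let $S \subset T$ be the compact set on which accuracy is required. Call $X$ {\it admissible} if
\[
\max_{s \in S} \var\{\xi_X(s)\} \le \kappa^2,
\]
and let $m_*$ be the smallest size of an admissible set. The pivoting algorithm starts from the empty set and, until the set is admissible, adds a point of $S$ of largest residual variance. Ties may be broken in any way. Let $\hat m$ be the number of knots it returns.

Write $L = \log(1/\kappa^2)$. We fix $\lambda > 0$ and study the limit
\begin{equation}
\label{regime}
\beta \to \infty, \qquad L = \lambda\beta, \qquad \max_{t \in T} \dist(t, S) = o(\beta^{-2}).
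\end{equation}
The last condition allows $S = T$ as well as finite sets of size polynomial in $\beta$. The correlation falls to $\kappa^2$ at distance $\sqrt\lambda$, so in this regime the distance over which the boundary is felt is comparable to the size of $T$. A small $\lambda$ describes a large domain and a large $\lambda$ a tight tolerance.

\subsection{Limiting count}

The process extends analytically to $\C^p$, with $\ex|\omega(z)|^2 = e^{\beta\phi(z)}$ where $\phi(z) = 4|\im z|^2$. Let $\mathcal U_\lambda$ be the class of plurisubharmonic functions $u$ on $\C^p$ such that $u \le \phi$ everywhere and $u \le -\lambda$ on $T$. Define
\[
u_\lambda = \sup_{u \in \mathcal U_\lambda} u, \qquad \Omega_\lambda = \{z \in \C^p : u_\lambda(z) < \phi(z)\}, \qquad M = (2\beta/\pi)^p\, \vol(\Omega_\lambda).
\]
The set $\Omega_\lambda$ is a bounded open neighborhood of $T$ that does not depend on $\beta$. Informally, it consists of the complex locations at which $\omega$ becomes predictable once it is known on $T$ to within $\kappa$.

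\begin{thm}
\label{count}
Under (\ref{regime}), both $m_*$ and $\hat m$ equal $M\{1 + O(\beta^{-1/6})\}$.
\end{thm}

All proofs are in Appendix \ref{appndx}. By this theorem, even an exhaustive search over knot sets in $T$ saves only a vanishing fraction of the knots chosen by pivoting.

\section{Location of knots}
\label{location}

\subsection{Limiting distribution}

The region $\Omega_\lambda$ also determines a distribution on $T$. Polynomials below are in $z_1, \ldots, z_p$ with complex coefficients, and $dV$ is Lebesgue measure on $\C^p$.

\begin{thm}
\label{law}
There is a unique probability measure $\mu_\lambda$ on $T$ such that, for every polynomial $q$,
\begin{equation}
\label{moments}
\int_T q\, d\mu_\lambda = \frac{1}{\vol(\Omega_\lambda)} \int_{\Omega_\lambda} q\, dV.
\end{equation}
There is a $c = c(T, \lambda) > 0$ such that $\mu_\lambda(E) \ge c\int_E \dist(t, \partial T)^{-1/2} dt$ for all Borel sets $E \subset T$.
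\end{thm}

Thus $\mu_\lambda$ gives mass at least of order $\sqrt\delta$ to the points within $\delta$ of the boundary, whereas a law with bounded density gives them mass $O(\delta)$.

\subsection{Need for boundary bias}

\begin{thm}
\label{rigid}
Under (\ref{regime}), let $X = X_\beta$ be any admissible sets, of sizes $(1 + \eta_\beta)m_*$. The empirical distribution of $X$ converges weakly to $\mu_\lambda$ if any one of the following holds.
\begin{enumerate}
\item[(i)] $\eta_\beta \log\beta \to 0$.
\item[(ii)] $\eta_\beta \to 0$, and the covariance matrix of $(\omega(t), t \in X)$ has smallest eigenvalue at least $\kappa^D$ for some fixed $D > 0$.
\item[(iii)] $\eta_\beta \to 0$ and $p = 1$.
\end{enumerate}
\end{thm}

By Theorem \ref{count}, condition (i) covers the pivoted knots, the smallest admissible sets, and the output of any algorithm that meets the tolerance with at most $\hat m$ knots. All of them have the same boundary bias in the limit.

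Conversely, suppose the bias is removed, in the weak sense that the empirical distributions of admissible sets $X$ converge to a law with bounded density. Applying the theorem along subsequences gives, for some $c > 0$ and all large $\beta$,
\[
\# X \ge (1 + c/\log\beta)\, \hat m.
\]
If $p = 1$, or if the knots satisfy the eigenvalue bound in (ii), this improves to $\# X \ge (1 + c)\hat m$. That bound asks only that the logarithm of the condition number of the knots' covariance matrix be $O(L)$.

\section{Illustration on an interval}
\label{interval}

\subsection{Closed form solution}

Let $T = [-1,1]$. Write $\sum'$ for a sum over odd $k \ge 1$, and for $h > 0$ define
\[
F(\theta) = {\sum}' \frac{\cos k\theta}{\sinh^2 kh}, \qquad
g(\theta) = \frac{1}{2\sin\theta} + {\sum}' \frac{2\sin k\theta}{e^{2kh} - 1}, \qquad
Z(h) = \Big({\sum}' \frac{1}{\sinh^2 kh}\Big)^{-1}.
\]

\begin{thm}
\label{explicit}
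For every $\lambda > 0$ the equation $2\{hZ'(h) - Z(h)\} = \lambda$ has a unique solution $h > 0$, and the following hold.
\begin{enumerate}
\item[(i)] The limiting count is
\[
M = \beta Z'(h) = \min_{s > 0} \frac{\log(1/\kappa) + \beta Z(s)}{s}.
\]
\item[(ii)] The law $\mu_\lambda$ has density $4Z(h)g(\theta)/\{\pi Z'(h)\}$ at the point $t = Z(h)F(\theta)$, $0 < \theta < \pi$. It tends to the uniform law as $\lambda \to 0$ and to the arcsine law as $\lambda \to \infty$.
\item[(iii)] As $\lambda \to 0$, with an absolute constant $c > 0$,
\begin{equation}
\label{twoterm}
M = \frac{4}{\pi}\sqrt{\beta L} + \frac{2L}{\pi^2} + O(\beta e^{-c/\sqrt\lambda}).
\end{equation}
\end{enumerate}
\end{thm}

The spectral density of $\omega$ falls by the factor $\kappa^2$ at frequency $2\sqrt{\beta L}$, and the first term of (\ref{twoterm}) is the Nyquist count for that frequency on an interval of length 2. The second term is the cost of the boundary. It amounts to $L/\pi^2$ knots per endpoint and does not involve $\beta$.

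\subsection{Equally spaced knots}

The canonical metric of $\omega$ is an increasing function of $|s - t|$, so covering $T$ evenly in that metric suggests a regular grid.

\begin{thm}
\label{grid}
Under (\ref{regime}), if the grid of $m$ equally spaced knots from $-1$ to $1$ is admissible, then $m \ge \{\sqrt 3 - o(1)\}\,(4/\pi)\sqrt{\beta L}$.
\end{thm}

In view of (\ref{twoterm}), the limiting ratio of this bound to $\hat m$ tends to $\sqrt 3$ as $\lambda \to 0$. On a long interval the extra knots near the endpoints are a small share of the total, yet a regular grid needs about 73\% more knots to do without them.

\section{Discussion}

The concentration of pivoted knots near the boundary is a feature of the approximation problem. To leading order, pivoting finds the right number of knots and distributes them in the only way compatible with that number. The results carry over, by a linear change of variables, to square-exponential covariances with a fixed anisotropy.

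Our constants depend on $T$ and $\lambda$, so the theorems do not cover a fixed $\beta$ or a fixed $\kappa$. The exponent $1/6$ is unlikely to be sharp. For $p \ge 2$ we do not know whether the logarithm in Theorem \ref{rigid}(i) can be dropped for arbitrarily ill conditioned knots. Finally, the proofs use the fact that $\omega$ is entire, and they say nothing about Mat\'ern covariances.

\appendix
\section{Technical details}
\label{appndx}

Constants $c, C > 0$ may change from line to line. They do not depend on $\beta$, which is taken to be large. In Sections \ref{env} and \ref{op} they are uniform for $\lambda$ in a compact subinterval of $(0, \infty)$, and $\Lambda$ is a fixed number exceeding every such $\lambda$ by at least 1. We abbreviate plurisubharmonic to psh. We often use that $\phi(z + v) - \phi(z)$ and $\phi(z) - 2|z - z_0|^2$ are pluriharmonic in $z$.

\subsection{The region $\Omega_\lambda$}
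\label{env}

\begin{lem}
\label{holder}
If $0 \le \ell \le \Lambda$, $u \in \mathcal U_\ell$, $t \in T$ and $v \in \C^p$ with $|v| \le 1$, then $u(t + v) \le -\ell + C|v|^{1/2}$.
\end{lem}

\begin{proof}
Since $T$ is convex and contains a ball, it contains a parallelepiped $\{t + \sum_j s_j d_j : 0 \le s_j \le 1\}$ congruent to a fixed nondegenerate one. A subharmonic function that is at most $a$ on $[0,1]$ and at most $a + b$ on the disc $|\zeta| \le 2$, with $b \ge 0$, is at most $a + Cb|\zeta|^{1/2}$ on that disc. This is the usual estimate of harmonic measure at the tip of a slit. Apply it to $u(t + \sum_j \zeta_j d_j)$ in one variable at a time, using $u \le \phi$ to bound $b$. This proves the claim for small $|v|$, and for other $v$ it follows from $u \le \phi$.
\end{proof}

The class $\mathcal U_\lambda$ contains the constant $-\lambda$, and by the lemma it contains the upper semicontinuous regularization of $u_\lambda$. Hence $u_\lambda \in \mathcal U_\lambda$. The function $w_\lambda = \phi - u_\lambda$ is nonnegative, lower semicontinuous and nondecreasing in $\lambda$, and
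\begin{equation}
\label{near}
w_\lambda(t + v) \ge \lambda - C|v|^{1/2}, \qquad t \in T,\ |v| \le 1.
\end{equation}
So $\Omega_\lambda = \{w_\lambda > 0\}$ is open, contains $T$ and grows with $\lambda$.

\begin{lem}
\label{geom}
(i) $\Omega_\lambda$ is bounded, and $\vol(\Omega_{\lambda'}) \le (\lambda'/\lambda)^p\, \vol(\Omega_\lambda)$ for $\lambda' \ge \lambda$.
(ii) There is a $c > 0$ such that, for small $\epsilon > 0$, the bound $w_\lambda(z_0) \le c\epsilon^5$ implies that $w_{\lambda - \epsilon} = 0$ on the ball $|z - z_0| \le c\epsilon^2$.
\end{lem}

\begin{proof}
(i) If $\dist(z_0, T)^2 \ge \lambda/2$, then $\phi(z) - 2|z - z_0|^2$ belongs to $\mathcal U_\lambda$, so $z_0 \notin \Omega_\lambda$. Next translate $T$ so that $0 \in T$, and let $r^2 = \lambda'/\lambda$. By convexity $r^2 u_\lambda(z/r)$ belongs to $\mathcal U_{\lambda'}$, which gives $\Omega_{\lambda'} \subset r\Omega_\lambda$.

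(ii) Put $s = \epsilon/(3\lambda)$ and $W(z) = (1 - s)w_\lambda(z) + 2s|z - z_0|^2$. Then $\phi - W$ is psh, and $W$ attains its minimum at some $z_1$. Since $W(z_1) \le W(z_0) \le c\epsilon^5$, we have $|z_1 - z_0|^2 \le 3\lambda c\epsilon^4/2$. Given $z_2$ in the ball, let $v = z_1 - z_2$ and
\[
u(z) = \phi(z) - W(z + v) + W(z_1).
\]
This function is psh and at most $\phi$, with equality at $z_2$. On $T$, (\ref{near}) gives $u \le -(1 - s)\lambda + C|v|^{1/2} + c\epsilon^5$, which is at most $-\lambda + \epsilon$ when $c$ is small. So $u \in \mathcal U_{\lambda - \epsilon}$ and $w_{\lambda - \epsilon}(z_2) = 0$.
\end{proof}

\subsection{The covariance operator}
\label{op}

Let $c_\beta = (2\beta/\pi)^p$, and let $H$ be the Hilbert space of entire functions with $\|f\|^2 = c_\beta\int |f|^2 e^{-\beta\phi} dV < \infty$. Multiplication by $\exp(\beta\sum_j z_j^2)$ identifies $H$ with the Bargmann--Fock space, so its reproducing kernel is $K_w(z) = \exp\{-\beta\sum_j (z_j - \bar w_j)^2\}$, which extends $\psi$. With $k_w = K_w/\|K_w\|$,
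\begin{equation}
\label{kernel}
|\ip{f}{k_z}|^2 = |f(z)|^2 e^{-\beta\phi(z)}, \qquad |k_w(z)|^2 e^{-\beta\phi(z)} = e^{-2\beta|z - w|^2}.
\end{equation}
Let $P$ be the orthogonal projection onto $H_X = \mathrm{span}\{K_t : t \in X\}$. Then
\[
\var\{\xi_X(t)\} = \|(I - P)K_t\|^2 = \sup\{|f(t)|^2 : \|f\| \le 1,\ f = 0 \mbox{ on } X\}.
\]
Let $\sigma$ be the uniform probability measure on $T$, and define $A$ on $H$ by $\ip{Af_1}{f_2} = \int f_1 \bar f_2\, d\sigma$. It is positive and injective with trace 1. Let $a_1 \ge a_2 \ge \cdots > 0$ be its eigenvalues and $e_1, e_2, \ldots$ its orthonormal eigenfunctions.

\begin{lem}
\label{norms}
If $\|f\| \le 1$ and $\max_T |f|^2 \ge e^{-\Lambda\beta}$, then $\max_T |f|^2 \le C\beta^{2p}\ip{Af}{f}$ and $\max_T |f|^2 \le 4\max_S |f|^2$.
\end{lem}

\begin{proof}
Write $\max_T |f|^2 = e^{-\ell\beta}$. By (\ref{kernel}), $\beta^{-1}\log|f|^2 \in \mathcal U_\ell$. Lemma \ref{holder} gives $|f| \le C\max_T |f|$ within distance $\beta^{-2}$ of $T$, and Cauchy's estimate gives $|\nabla f| \le C\beta^2\max_T |f|$ on $T$. Thus $|f| \ge \frac12\max_T |f|$ at all points of $T$ within $c\beta^{-2}$ of a maximizer. This set meets $S$, and its $\sigma$-measure is at least $c\beta^{-2p}$.
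\end{proof}

Applying the lemma to functions that vanish on $X$, we obtain
\begin{equation}
\label{trace}
\sum_j a_j\|(I - P)e_j\|^2 = \int \var(\xi_X)\, d\sigma \le \max_T \var(\xi_X) \le \max\Big\{4\max_S \var(\xi_X),\ e^{-\Lambda\beta}\Big\}.
\end{equation}
The left side is the trace of $(I - P)A(I - P)$, so by the min-max principle it is at least $a_{\# X + 1}$.

From now on $\epsilon = \beta^{-1/6}$. Let $G_\lambda(a) = a/(a + e^{-\lambda\beta})$, let $N(\lambda) = \#\{j : a_j > e^{-\lambda\beta}\}$, and define
\[
b(z) = \ip{G_\lambda(A)k_z}{k_z} = \sum_j G_\lambda(a_j)|e_j(z)|^2 e^{-\beta\phi(z)} \in [0,1].
\]

\begin{lem}
\label{spec}
For each fixed $n \ge 0$, $\int (1 + |z|)^n |b - 1_{\Omega_\lambda}|\, dV = O(\epsilon)$. Moreover $N(\lambda) = c_\beta\{\vol(\Omega_\lambda) + O(\epsilon)\}$.
\end{lem}

\begin{proof}
Since $G_\lambda(A) \le \kappa^{-2}A$, (\ref{kernel}) gives $b(z) \le \exp\{\lambda\beta - 2\beta\,\dist(z, T)^2\}$. So the region $\dist(z, T)^2 \ge \lambda$ contributes $O(e^{-c\beta})$ to the integral. The shell $\Omega_{\lambda + 2\epsilon} \setminus \Omega_{\lambda - 2\epsilon}$ has volume $O(\epsilon)$ by Lemma \ref{geom}(i). It remains to bound $b$ on the two sides of this shell.

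Let $z_0 \in \Omega_{\lambda - 2\epsilon}$. Because $I - G_\lambda(A) = (I + \kappa^{-2}A)^{-1}$,
\[
1 - b(z_0) = \sup\{|f(z_0)|^2 e^{-\beta\phi(z_0)} : \|f\|^2 + \kappa^{-2}\ip{Af}{f} \le 1\}.
\]
By Lemma \ref{norms}, each such $f$ has $\max_T |f|^2 \le C\beta^{2p}\kappa^2 \le e^{-(\lambda - \epsilon)\beta}$, so $\beta^{-1}\log|f|^2 \le u_{\lambda - \epsilon}$. Lemma \ref{geom}(ii) gives $w_{\lambda - \epsilon}(z_0) > c\epsilon^5$. Hence $1 - b(z_0) \le \exp(-c\beta^{1/6})$.

Now let $z_0 \notin \Omega_{\lambda + 2\epsilon}$. By Lemma \ref{geom}(ii), $w_{\lambda + \epsilon}$ vanishes on the ball of radius $r = c\epsilon^2$ about $z_0$. Take a smooth cutoff $0 \le \chi \le 1$ supported in this ball and equal to 1 on the concentric ball of radius $r/2$, with $|\nabla\chi| \le C/r$. We use the following estimate of H\"ormander (1990, Section 4.4). If $\Phi - a|z|^2$ is psh on $\C^p$ for some $a > 0$, and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial\gamma = \alpha$ has a solution with
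\[
\int |\gamma|^2 e^{-\Phi} dV \le \frac2a \int |\alpha|^2 e^{-\Phi} dV,
\]
provided the right side is finite. Take $s = \epsilon/(\lambda + \epsilon)$ and
\[
\Phi = \beta\{\phi - (1 - s)w_{\lambda + \epsilon}\}, \qquad a = 2s\beta, \qquad \alpha = k_{z_0}\bar\partial\chi.
\]
On the support of $\alpha$ we have $\Phi = \beta\phi$ and $|z - z_0| \ge r/2$. So (\ref{kernel}) gives $\int |\gamma|^2 e^{-\Phi} dV \le \exp(-c\beta^{1/3})$.

The function $f = \chi k_{z_0} - \gamma$ is entire, and $\|f - k_{z_0}\| \le \exp(-c\beta^{1/3})$ because $\Phi \le \beta\phi$. On a ball of radius $\beta^{-2}$ about $t \in T$, (\ref{near}) shows that $\chi = 0$ and $\Phi \le -\lambda\beta + C$. The mean value inequality on that ball gives $|f(t)|^2 \le C\beta^{4p}\kappa^2\exp(-c\beta^{1/3})$. Therefore
\[
b(z_0)^{1/2} \le \|k_{z_0} - f\| + \kappa^{-1}\ip{Af}{f}^{1/2} \le \exp(-c\beta^{1/3}).
\]
This proves the first claim. In particular $\sum_j G_\lambda(a_j) = c_\beta\int b\, dV = c_\beta\{\vol(\Omega_\lambda) + O(\epsilon)\}$. The second claim follows from Lemma \ref{geom}(i) on summing, over $a = a_j$, the inequalities
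\[
G_{\lambda - \epsilon}(a) - 2e^{-\epsilon\beta}G_\lambda(a) \le 1(a > e^{-\lambda\beta}) \le (1 + e^{-\epsilon\beta})G_{\lambda + \epsilon}(a). \qedhere
\]
\end{proof}

Since $b$ has moments of all orders, $qe_j \in H$ for every polynomial $q$. Also $N(\lambda \pm \epsilon) = M\{1 + O(\epsilon)\}$.

\subsection{Number and location of the knots}

\begin{proof}[Proof of Theorem \ref{count}]
If $X$ is admissible, (\ref{trace}) gives $a_{\# X + 1} \le 4\kappa^2 < e^{-(\lambda - \epsilon)\beta}$. So $\hat m \ge m_* \ge N(\lambda - \epsilon)$.

For the upper bound let $N = N(\lambda + \epsilon)$ and $n = \min(\hat m, 2N)$. We may assume $n > N$. Let $t_1, \ldots, t_n$ be the first $n$ pivoted knots, and let $d_j$ be the residual variance at $t_j$ when it is selected. Then $d_j > \kappa^2$, and $a_j \le 4d_j$ by (\ref{trace}).

The product $d_1 \cdots d_n$ is the determinant of the covariance matrix at these knots. It equals the product of the $n$ nonzero eigenvalues of the quadratic form $\sum_i |f(t_i)|^2$ on $H$. By Lemma \ref{norms} this form is at most $n\{C\beta^{2p}\ip{Af}{f} + e^{-\Lambda\beta}\|f\|^2\}$. The min-max principle gives
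\[
\prod_{j \le n} d_j \le (Cn\beta^{2p})^n \prod_{j \le n} \max(a_j, \kappa^2 e^{-\epsilon\beta}).
\]
The maximum is at most $4d_j$ for $j \le N$, and at most $d_j e^{-\epsilon\beta}$ for $j > N$. Hence $(n - N)\epsilon\beta \le n\log(Cn\beta^{2p}) = O(N\log\beta)$, and $n - N = O(\epsilon N)$. In particular $n < 2N$, so $\hat m = n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Consider the ridge leverage function (see Pauwels et al., 2018)
\begin{equation}
\label{lev}
\rho(t) = \sum_j \frac{|e_j(t)|^2}{a_j + \kappa^2} = \sup_{f \ne 0} \frac{|f(t)|^2}{\ip{Af}{f} + \kappa^2\|f\|^2}.
\end{equation}
For a polynomial $q$ we have $\int q|e_j|^2 d\sigma = \ip{A(qe_j)}{e_j} = a_j\ip{qe_j}{e_j}$. Summing over $j$ gives $\int q\rho\, d\sigma = c_\beta\int qb\, dV$. By Lemma \ref{spec}, the moments of the positive measures $M^{-1}\rho\, d\sigma$ converge to the right side of (\ref{moments}). Polynomials are dense in $C(T)$, so these measures converge weakly to a probability measure $\mu_\lambda$, the only one satisfying (\ref{moments}).

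Fix an interior point $t$ at distance $\delta$ from $\partial T$. Using a supporting hyperplane at a nearest boundary point, enclose $T$ in a cube of side $2\,\mathrm{diam}(T)$ that has $t$ on a central axis, at distance $\delta$ from one face. Recall the classical asymptotics of the Legendre kernel. Among polynomials of degree less than $n$ that equal 1 at $x \in (-1,1)$, the least squared $L^2[-1,1]$ norm is $\{1 + o(1)\}\pi\sqrt{1 - x^2}/n$, and the minimizer is bounded by $n^2$ on $[-1,1]$. A product of such minimizers is a polynomial $Q$ with $Q(t) = 1$ and, for large $n$,
\[
\int |Q|^2 d\sigma \le C\sqrt\delta\, n^{-p}, \qquad |Q(z)| \le e^{Cn(1 + |z - t|)}.
\]
The second bound is Bernstein's inequality for the growth of a polynomial off an interval. The constants do not depend on $t$.

Let $f = QK_t$. Then $f(t) = 1$ and $|f| \le |Q|$ on $T$. For $n \le \beta$, (\ref{kernel}) gives $\|f\|^2 \le e^{Cn}$. Choose $n = \lfloor c\beta \rfloor$ with $c$ so small that $\kappa^2\|f\|^2 \le \kappa$. Then (\ref{lev}) gives $\liminf M^{-1}\rho(t) \ge c\delta^{-1/2}$. Fatou's lemma, applied against nonnegative continuous functions, completes the proof.
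\end{proof}

To locate arbitrary knots we represent them as eigenvalues. Let $X = \{t_1, \ldots, t_m\}$. For a polynomial $q$, define $B_q$ on $H_X$ by $B_q f = P(qf)$. This is the unique element of $H_X$ that agrees with $qf$ on $X$. Hence $q \mapsto B_q$ is an algebra homomorphism, and
\begin{equation}
\label{mult}
\det B_q = \prod_i q(t_i), \qquad B_q Pe_j = P(qe_j).
\end{equation}

\begin{lem}
\label{hs}
Let $B = B_{z_l}$ for a coordinate $z_l$. For any $X \subset T$ of size $m$, we have $\|z_l f\|^2 = \|B^* f\|^2 + \|f\|^2/(2\beta)$ on $H_X$, and $\tr B^*B \le Cm + m^2/(4\beta)$.
\end{lem}

\begin{proof}
For $s, t \in X$ we have $B^*K_t = z_l(t)K_t$, and a Gaussian integral gives
\[
\ip{z_l K_s}{z_l K_t} = \{z_l(s)z_l(t) + 1/(2\beta)\}\psi(s,t).
\]
The identity follows, and it implies $\|Bf\|^2 \le \|B^*f\|^2 + \|f\|^2/(2\beta)$. In the Gram--Schmidt basis of $K_{t_1}, \ldots, K_{t_m}$, the matrix $(c_{ij})$ of $B^*$ is upper triangular with bounded diagonal entries $z_l(t_i)$. Summing the last inequality over the first $n$ basis vectors gives $\sum_{i \le n < j} |c_{ij}|^2 \le n/(2\beta)$. Now sum over $n < m$.
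\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Let $m = \# X$, $N = N(\lambda - \epsilon)$ and $k = m - N$. Then $m/M \to 1$, $N/M \to 1$ and $0 \le k/m = O(\eta_\beta + \epsilon)$. By (\ref{trace}),
\[
\sum_{j \le N} \|(I - P)e_j\|^2 \le 4e^{-\epsilon\beta}.
\]
So the Gram determinant of $Pe_1, \ldots, Pe_N$ is at least $1/2$. Complete these vectors to a basis of $H_X$ by $k$ orthonormal vectors orthogonal to them.

Fix a polynomial $q$ with no zero on $T$. Let $\Pi_k(B_q)$ be the product of the $k$ largest singular values of $B_q$, that is, the largest factor by which it expands a $k$-dimensional volume. Compare the volume spanned by our basis with that spanned by its image under $B_q$. By (\ref{mult}) and the Hadamard--Fischer inequality,
\begin{equation}
\label{volume}
\prod_{i \le m} |q(t_i)|^2 \le 2\,\Pi_k(B_q)^2 \prod_{j \le N} \|qe_j\|^2.
\end{equation}
We claim that $\log\Pi_k(B_q) \le o(m)$ under each hypothesis. This is trivial when $k = 0$. Constants may now depend on $q$ and $D$.
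\begin{enumerate}
\item[(i)] Lemma \ref{hs} gives $\|B_q\| \le \beta^C$, and $k\log\beta = o(m)$.
\item[(ii)] A unit vector $f = \sum_i c_i K_{t_i}$ has $\sum_i |c_i|^2 \le \kappa^{-D}$. By (\ref{kernel}),
\[
|f(z)|^2 e^{-\beta\phi(z)} \le m\kappa^{-D}\exp\{-2\beta\,\dist(z, T)^2\}.
\]
So the region $\dist(z, T)^2 \ge D\lambda$ contributes $o(1)$ to $\|qf\|^2$, and elsewhere $q$ is bounded. Thus $\|B_q\| \le C$, and $k = o(m)$.
\item[(iii)] Here $m = O(\beta)$. By Lemma \ref{hs}, the squared singular values of $B_{z - \zeta}$ sum to $O(m)$ for each fixed $\zeta \in \C$. So $\Pi_k(B_{z - \zeta})^2 \le (Cm/k)^k$. Factor $q$ into linear terms. Since $\Pi_k$ is submultiplicative, $\log\Pi_k(B_q) \le Ck\log(Cm/k) = o(m)$.
\end{enumerate}
For $j \le N$ we have $(1 + e^{-\epsilon\beta})G_\lambda(a_j) \ge 1$. Using $\log x \le x - 1$,
\[
\sum_{j \le N} \log\|qe_j\|^2 \le (1 + e^{-\epsilon\beta})\, c_\beta\int |q|^2 b\, dV - N.
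\]
Let $\mu$ be a subsequential limit of the empirical distributions of $X$. Take logarithms in (\ref{volume}), divide by $m$ and apply Lemma \ref{spec} to get
\[
\int \log|q|^2 d\mu \le \frac{1}{\vol(\Omega_\lambda)}\int_{\Omega_\lambda} (|q|^2 - 1)\, dV.
\]
Now put $q = 1 + sq_0$, with $q_0$ any polynomial and $s \in \C$ small. By (\ref{moments}) the inequality becomes
\[
\re\Big\{s\Big(\int q_0\, d\mu - \int q_0\, d\mu_\lambda\Big)\Big\} \le O(|s|^2).
\]
The argument of $s$ is arbitrary, so the two integrals agree. Hence $\mu = \mu_\lambda$.
\end{proof}

\subsection{The interval}

For $p = 1$ the sets $\Omega_\lambda$ form a Hele-Shaw flow driven from a slit. We use conformal mapping and moments, as is customary for such flows (Richardson, 1972).

\begin{proof}[Proof of Theorem \ref{explicit}]
Fix $h > 0$ and write $Z = Z(h)$ and $z = x + iy$. We construct a domain $\Omega$ and a function $u$, and then identify them with $\Omega_\lambda$ and $u_\lambda$.

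{\it The domain.} The expansion $\sinh^{-2} kh = 4\sum_{j \ge 1} je^{-2jkh}$ gives $F(\zeta) = f(\cos\zeta)$, where
\[
f(w) = \sum_{j \ge 1} \frac{2jw\sinh 2jh}{\cosh^2 2jh - w^2} = \int \frac{w}{1 - sw}\, d\nu(s)
\]
for a finite positive measure $\nu$ on $|s| \le 1/\cosh 2h$. This function is univalent on $|w| < \cosh 2h$, by an argument of Thale (1956). Its difference quotient is $\int \{(1 - sw_1)(1 - sw_2)\}^{-1} d\nu(s)$. The argument of each factor varies by less than $\pi/2$, so the integral is nonzero.

Let $\Omega$ be the image of the strip $|\im\zeta| < h$ under $z = ZF(\zeta)$. It is a conformal image of an ellipse, has analytic boundary and is symmetric about the real axis. With $\zeta = \theta - i\tau$ and $\theta$ taken modulo $2\pi$, the cylinder $0 < \tau < h$ maps conformally onto $\Omega \setminus T$. The rectangle $0 < \theta < \pi$ maps onto the upper half of $\Omega$. On $\partial\Omega$, where $\tau = h$,
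\begin{equation}
\label{bdry}
x = Z{\sum}' \frac{\cosh kh}{\sinh^2 kh}\cos k\theta, \qquad y = Z{\sum}' \frac{\sin k\theta}{\sinh kh}.
\end{equation}
Consequently
\[
\vol(\Omega) = -\oint y\, dx = \pi Z^2{\sum}' \frac{k\cosh kh}{\sinh^3 kh} = \frac{\pi}{2}Z'(h).
\]

{\it The function.} Put $Y = Zg(\zeta)$. Summing a geometric series gives $g(\zeta) = \sum' \sin\{k(\zeta + ih)\}/\sinh kh$ for $0 < \tau < 2h$. So $Y = y$ on $\partial\Omega$. The form $Y dz = Z^2 gF'\, d\zeta$ is holomorphic on the closed cylinder, because $F'$ vanishes at the poles $0$ and $\pi$ of $g$. It is real along $\tau = 0$. Therefore $du = 8\,\im(Y dz)$ defines a single valued harmonic function on $\Omega \setminus T$ with a constant boundary value on $T$. On $\partial\Omega$ its gradient equals that of $\phi = 4y^2$. Choose the additive constant so that $u = \phi$ on $\partial\Omega$, set $u = \phi$ outside $\Omega$, and call the value on $T$ by the name $-\lambda(h)$.

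By Cauchy's theorem, the average of $\partial u/\partial\tau$ over $\theta$ is $-(4/\pi)\re\oint Y dz = 4\vol(\Omega)/\pi = 2Z'(h)$ for every $\tau$. By (\ref{bdry}), the average of $u = 4y^2$ at $\tau = h$ is $2Z$. Hence $\lambda(h) = 2\{hZ'(h) - Z(h)\}$.

{\it Identification.} For $0 < \theta < \pi$,
\begin{equation}
\label{gpos}
g(\theta) = \frac{1}{2\sin\theta} + \sum_{j \ge 1} \frac{\cosh 2jh\, \sin\theta}{\cosh^2 2jh - \cos^2\theta} > 0.
\end{equation}
On the rectangle, $\re Y - y$ is harmonic, and it is bounded below because $\re(1/\sin\zeta) \ge 0$. Apart from two corners, it vanishes on three sides and is positive on the side $\tau = 0$. By the maximum principle it is positive inside. So $\partial(\phi - u)/\partial y = 8(y - \re Y) < 0$ in the upper half of $\Omega$. Integrating upward to $\partial\Omega$ and using symmetry, we find $u < \phi$ throughout $\Omega$. In particular $\lambda = \lambda(h) > 0$.

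The function $u$ is $C^1$ across $\partial\Omega$, so it is subharmonic off $T$. It attains its global minimum at every point of $T$, so the submean inequality holds there too. Thus $u \in \mathcal U_\lambda$. Every member of $\mathcal U_\lambda$ is at most $u$, by the maximum principle on $\Omega \setminus T$. Hence $u = u_\lambda$ and $\Omega = \Omega_\lambda$.

As $h \to 0$, dominated convergence gives $Z \sim 8h^2/\pi^2$ and $Z' \sim 16h/\pi^2$, so $\lambda(h) \sim 16h^2/\pi^2$. As $h \to \infty$, $Z' \sim 2Z \sim e^{2h}/2$, so $\lambda(h) \to \infty$. The conformal modulus of $\Omega_\lambda \setminus T$ determines $h$, so $\lambda(h)$ is injective. Being continuous, it is an increasing bijection of $(0, \infty)$.

\begin{enumerate}
\item[(i)] We have $M = (2\beta/\pi)\vol(\Omega) = \beta Z'(h)$. The derivative of $\{\lambda/2 + Z(s)\}/s$ is $\{\lambda(s) - \lambda\}/(2s^2)$. So the minimum is at $s = h$, where the value is $Z'(h)$.

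\item[(ii)] For a polynomial $q$, use Green's formula and move the contour to $\tau = 0$:
\[
\int_\Omega q\, dV = -\oint_{\partial\Omega} yq\, dz = -\oint_{\partial\Omega} Yq\, dz = 2Z\int_{-1}^1 q(t)g(\theta)\, dt, \qquad t = ZF(\theta).
\]
Dividing by $\vol(\Omega)$ gives the density. As $h \to \infty$ we have $ZF(\theta) \to \cos\theta$ and $g(\theta) \to 1/(2\sin\theta)$, so the density tends to $1/(\pi\sqrt{1 - t^2})$. As $h \to 0$ we have $ZF(\theta) \to 1 - 2\theta/\pi$ uniformly. Reading (\ref{gpos}) as a Riemann sum gives $hg(\theta) \to \pi/4$ locally uniformly, so the density tends to $1/2$. Scheff\'e's lemma applies in both cases.

\item[(iii)] The even function $\sinh^{-2} s - s^{-2}$ is analytic and $O\{(1 + |s|)^{-2}\}$ in $|\im s| \le 3$, and its integral over $(0, \infty)$ is $-1$. Poisson summation gives
\[
\frac{1}{Z(h)} = \frac{\pi^2}{8h^2} - \frac{1}{2h} + O(e^{-c/h}), \qquad h \to 0.
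\]
So $Z(h) = Z_0(h) + O(e^{-c/h})$ with $Z_0(h) = 8h^2/(\pi^2 - 4h)$. With $r = \pi^2/h - 4 > 0$,
\[
\frac{\lambda/2 + Z_0(h)}{h} = \frac{2\lambda}{\pi^2} + \frac{\lambda r}{2\pi^2} + \frac{8}{r},
\]
whose minimum is $2\lambda/\pi^2 + 4\sqrt\lambda/\pi$. The minimizers for $Z$ and for $Z_0$ are both asymptotic to $\pi\sqrt\lambda/4$. So the two minima differ by $O(e^{-c/\sqrt\lambda})$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{grid}]
We may assume $m = O(\beta)$. Let $\Delta = 2/(m - 1)$, and let $f \in H_X$ be a unit vector that vanishes at every knot except 1. Then $|f(1)|^2$ is the conditional variance of $\omega(1)$ given the other knots, a ratio of two successive covariance determinants. After diagonal scaling, the matrix with entries $e^{-\beta\Delta^2(i - j)^2}$ is a Vandermonde matrix, and this gives
\[
|f(1)|^2 = \prod_{j = 1}^{m - 1} (1 - e^{-2\beta\Delta^2 j}) \ge \exp\Big\{\int_0^\infty \log(1 - e^{-2\beta\Delta^2 s})\, ds\Big\} = \exp\Big\{-\frac{\pi^2(m - 1)^2}{48\beta}\Big\}.
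\]
The function $(z - 1)f$ vanishes on $X$, and its norm is at most $\beta^C$ by Lemma \ref{hs}. By (\ref{trace}), $|(t - 1)f(t)| \le 2\beta^C\kappa$ on $T$. Now apply Lemma \ref{norms} to $f$ with $[-1, 1 - \beta^{-3}]$ in the role of $S$. This gives $|f(1)|^2 \le \beta^C\kappa^2$. Hence $\pi^2(m - 1)^2/(48\beta) \ge L - O(\log\beta)$, which is the claim.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Banerjee, S., A. E. Gelfand, A. O. Finley, and H. Sang (2008). Gaussian predictive process models for large spatial data sets. {\em Journal of the Royal Statistical Society, Series B 70}, 825--848.
\item Berman, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\C^n$. {\em Indiana University Mathematics Journal 58}, 1921--1946.
\item Berman, R., S. Boucksom, and D. Witt Nystr\"om (2011). Fekete points and convergence towards equilibrium measures on complex manifolds. {\em Acta Mathematica 207}, 1--27.
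\item De Marchi, S. (2003). On optimal center locations for radial basis function interpolation: computational aspects. {\em Rendiconti del Seminario Matematico, Universit\`a e Politecnico di Torino 61}(3).
\item De Marchi, S., R. Schaback, and H. Wendland (2005). Near-optimal data-independent point locations for radial basis function interpolation. {\em Advances in Computational Mathematics 23}, 317--330.
\item DeVore, R., G. Petrova, and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. {\em Constructive Approximation 37}, 455--466.
\item Finski, S. (2025). Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry. arXiv:2502.01554.
\item H\"ormander, L. (1990). {\em An Introduction to Complex Analysis in Several Variables} (3rd ed.). North-Holland.
\item Karvonen, T. (2022). Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels. arXiv:2209.12473.
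\item Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. {\em Acta Mathematica 117}, 37--52.
\item Pauwels, E., F. Bach, and J.-P. Vert (2018). Relating leverage scores and density using regularized Christoffel functions. In {\em Advances in Neural Information Processing Systems 31}.
\item Platte, R. B. and T. A. Driscoll (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. {\em SIAM Journal on Numerical Analysis 43}, 750--766.
\item Richardson, S. (1972). Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel. {\em Journal of Fluid Mechanics 56}, 609--618.
\item Rieger, C. and B. Zwicknagl (2014). Improved exponential convergence rates by oversampling near the boundary. {\em Constructive Approximation 39}, 323--341.
\item Santin, G. and B. Haasdonk (2017). Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. {\em Dolomites Research Notes on Approximation 10}, 68--78.
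\item Thale, J. S. (1956). Univalence of continued fractions and Stieltjes transforms. {\em Proceedings of the American Mathematical Society 7}, 232--244.
\item Tokdar, S. T. (2007). Towards a faster implementation of density estimation with logistic Gaussian process priors. {\em Journal of Computational and Graphical Statistics 16}, 633--655.
\item Tokdar, S. T. (2011). Adaptive Gaussian predictive process approximation. arXiv:1108.0445.
\item Wenzel, T., G. Santin, and B. Haasdonk (2021). A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. {\em Journal of Approximation Theory 262}, 105508.
\end{list}

\end{document}
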